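\documentclass[letterpaper,11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,esint}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheoremstyle{hyp}{}{}{\upshape}{\parindent}{\bfseries}{}{0.5em}{(\thmnumber{#2})}
\theoremstyle{hyp}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{H\arabic{assumption}}

\newcommand{\hs}{\mathfrak h^\star}
\newcommand{\LL}{\mathfrak L}
\newcommand{\E}{\mathbb E}
\newcommand{\N}{\mathbb N}
\newcommand{\dd}{\,d}
\DeclareMathOperator*{\essinf}{ess\,inf}

\title{Contraction of Gibbs Posterior Measures from a Single Weighted Integral}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

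\begin{abstract}
We give a short proof of Mildner's almost sure contraction rate theorem for Gibbs posteriors on arbitrary hypothesis spaces, under the original hypotheses. We multiply the unnormalised posterior density by a deterministic weight that grows exponentially with the excess risk, and show by one union bound and one expectation that the product has bounded integral. The usual lower bound on the normalising constant then gives the theorem. The argument yields a larger exponent than the original statement, and an example shows that this exponent cannot be improved in general. Mildner's second rate theorem and consistency theorem follow from the same integral.
\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

A Gibbs posterior updates a prior by an exponentiated loss, and so remains available when no likelihood is trusted \cite{BHW}. Mildner \cite[Theorem 3.1]{Mildner} recently proved almost sure contraction rates for such measures in great generality. The data may be dependent, the loss need not be a sum over observations, the hypothesis space carries no topology, and the limiting risk need not have a minimiser. We prove that theorem from scratch in under two pages.

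\subsection{The Gibbs posterior measure}

Let $(\Omega,\mathcal F,P_0)$ be the probability space of the data, with expectation $\E$, and let $\Pi_0$ be a prior probability measure on a measurable space $(\Theta,\mathcal T)$. For $t\in\N=\{1,2,\dots\}$ let $\Delta_t:\Omega\times\Theta\to[-\infty,\infty]$ be jointly measurable, and let $s_t>0$ be deterministic with
\begin{equation}\label{eq:summable}
\sum_t e^{-\eta s_t}<\infty\qquad\text{for every }\eta>0.
\end{equation}
In applications $\Delta_t$ is a loss difference computed from $t$ observations, and $s_t/t$ is the learning rate. Put
\begin{equation}
R_t:=e^{-s_t\Delta_t},\qquad Z_t:=\int_\Theta R_t\dd\Pi_0,\qquad
\Pi_t(A):=\frac1{Z_t}\int_A R_t\dd\Pi_0 .
\end{equation}
The random measure $\Pi_t$ is the Gibbs posterior. It is defined when $0<Z_t<\infty$, which the proofs will show to be the case, almost surely, for all large $t$.

\subsection{Contributions}

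The new step is Proposition~\ref{prop:weighted}, which bounds the integral of a weighted version of $R_t$. This one bound covers the sieve and its complement, and every contraction radius, simultaneously. It replaces the shell-by-shell integration in \cite{Mildner}, the separate contraction theorem for the complement of the sieve, and the comparison of rates needed to combine them. It also gives an explicit constant and a sharp exponent.

\subsection{Outline of the paper}

Sections~\ref{sec:notation} and~\ref{sec:results} contain the hypotheses and the theorems. Section~\ref{sec:related} compares the argument with earlier work, and Section~\ref{sec:ideas} explains the choice of weight. The complete proofs are in Sections~\ref{sec:numerator}--\ref{sec:contraction}. The example is in Appendix~\ref{app:sharp}.

\section{Notation, and standing assumptions}\label{sec:notation}

Hypotheses (H1)--(H5) are those of \cite{Mildner}, with the same labels.

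\subsection{General definitions}

``Eventually a.s.'' means for all $t\ge T(\omega)$, where $T<\infty$ outside a $P_0$--null set. We write $x\wedge y=\min(x,y)$ and $\fint_Ef\dd\Pi_0=\Pi_0(E)^{-1}\int_Ef\dd\Pi_0$. For measurable $f:\Theta\to[0,\infty]$ and $1<r<\infty$, the weak $L^r$ quasi--norm is
\[
\|f\|_{r,\infty}:=\sup_{\lambda>0}\lambda\,\Pi_0(f>\lambda)^{1/r},
\]
and $\|f\|_{\infty,\infty}$ is the essential supremum. The conjugate of $r$ is $r/(r-1)$, read as $1$ when $r=\infty$. For measurable $g:\Theta\to(-\infty,\infty]$, essentially bounded below, the quantile function and its running mean are
\[
g_\star(v):=\inf\{y:\Pi_0(g\le y)\ge v\},\qquad
g_{\star\star}(v):=\frac1v\int_0^vg_\star(w)\dd w,\qquad 0<v\le1.
\]

\subsection{The limiting function and sieves}

Let $h:\Theta\to(-\infty,\infty]$ be measurable, with finite essential infimum $\hs$ under $\Pi_0$, and fix a real number $M_0>\hs$. In \cite{Mildner}, $h$ is the pointwise limit of $\E\Delta_t$, but we shall not need this fact. The following two hypotheses are in force throughout.

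\begin{assumption}\label{H1}
For some $p\in(1,\infty]$, with conjugate $q$, and some $\kappa\in\mathbb R$,
\[
\limsup_{t\to\infty}s_t^{-1}\log\|\E R_t\|_{p,\infty}\le\kappa .
\]
\end{assumption}

\begin{assumption}\label{H2}
There are deterministic sets $G_t\in\mathcal T$ (the sieve) and constants $\alpha,\gamma>0$ such that $\gamma>q(\hs+\kappa)$ and $\Pi_0(G_t^c)\le\alpha e^{-\gamma s_t}$ for all large $t$.
\end{assumption}

\section{Main results}\label{sec:results}

\subsection{Contraction rates}

For a deterministic sequence $\epsilon_t>0$, define the shells
\[
S_t^{(j)}:=\{j\epsilon_t\le (h\wedge M_0)-\hs<(j+1)\epsilon_t\},\qquad j\in\N.
\]
The next hypothesis limits the prior mass on which $\Delta_t$ falls well below $h$. The one after it provides a set of sufficient prior mass on which $\Delta_t$ is small on average.

\begin{assumption}\label{H3}
There are $p_1\in(1,\infty]$, with conjugate $q_1$, and $\alpha_1>0$, $c_1\in(0,1)$ such that eventually a.s., for all $j\in\N$ and all $u\ge c_1j\epsilon_t$,
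\[
\Pi_0\bigl(S_t^{(j)}\cap G_t\cap\{(h\wedge M_0)-\Delta_t>u\}\bigr)\le\alpha_1e^{-p_1s_tu}.
\]
When $p_1=\infty$ the bound is read as $0$.
\end{assumption}

\begin{assumption}\label{H4}
There are $a,b,\bar b\ge0$, $a'>0$ and deterministic measurable $g_t:\Theta\to(-\infty,\infty]$ such that, for all large $t$, we have $g_t\ge\hs-\bar b\epsilon_t$ $\Pi_0$--a.e.\ and
\begin{equation}\label{eq:H4a}
\sup\{v\in(0,1]:(g_t)_{\star\star}(v)\le\hs+a\epsilon_t\}\ge e^{-bs_t\epsilon_t}.
\end{equation}
In addition, the sets $E_t:=\{g_t\le\hs+(2a+\bar b)\epsilon_t\}$ satisfy
\begin{equation}\label{eq:H4b}
\sum_tP_0\Bigl(\fint_{E_t}(\Delta_t-g_t)\dd\Pi_0>a'\epsilon_t\Bigr)<\infty.
\end{equation}
\end{assumption}

\begin{theorem}\label{thm:rates}
Let $\epsilon_t\to0$ and $s_t\epsilon_t\to\infty$. Assume \eqref{H3} and \eqref{H4}, and put $\LL:=2a+a'+b+\bar b$ and $C:=2(q_1+1)$. Almost surely, for every real $M\ge1$ and all sufficiently large $t$,
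\begin{equation}\label{eq:main}
\Pi_t(h\ge\hs+M\epsilon_t)\le C\exp\bigl(-s_t\epsilon_t[(1-c_1)M-\LL]\bigr).
\end{equation}
In particular, if $c'\in(c_1,1)$ and $M\ge\lfloor\LL/(c'-c_1)\rfloor+1$, then almost surely
\begin{equation}\label{eq:original}
\Pi_t(h<\hs+M\epsilon_t)=1-\mathcal O\bigl(e^{-s_t\epsilon_t\lfloor M\rfloor(1-c')}\bigr)\longrightarrow1.
\end{equation}
\end{theorem}

Assertion \eqref{eq:original} is \cite[Theorem 3.1]{Mildner}. The exponent in \eqref{eq:main} is strictly larger, and it is attained in Appendix~\ref{app:sharp}.

\subsection{An alternative hypothesis, and consistency}

The same argument gives \cite[Theorems 3.3 and 3.4]{Mildner}, the former with the improved exponent.

\begin{assumption}\label{H5}
There are $p_2\ge0$ and $a,\alpha_2>0$ such that
\[
\sum_tP_0\bigl(\Pi_0(\Delta_t<\hs+a\epsilon_t)<\alpha_2e^{-p_2as_t\epsilon_t}\bigr)<\infty.
\]
\end{assumption}

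\begin{theorem}\label{thm:endpoint}
Theorem~\ref{thm:rates} also holds with \eqref{H5} in place of \eqref{H4}, on taking $\LL:=(1+p_2)a$ and $C:=(q_1+1)/\alpha_2$.
\end{theorem}

\begin{theorem}\label{thm:consistency}
Let $p_1\in(1,\infty]$, $\alpha_1>0$ and $c_1\in(0,1)$, and let $\lambda_t\ge0$ be random with $\lambda_t\to0$ a.s. Assume that eventually a.s.
\begin{equation}\label{eq:cons}
\Pi_0\bigl(G_t\cap\{(h\wedge M_0)-\Delta_t>u\}\bigr)\le\alpha_1e^{-p_1s_tu}\qquad\text{for all }u\ge c_1\lambda_t,
\end{equation}
and that, for $\Pi_0$--a.e.\ $P\in\Theta$, we have $\limsup_t\Delta_t(\cdot,P)\le h(P)$ a.s. Then $\Pi_t(A)\to0$ a.s.\ for every $A\in\mathcal T$ with $\essinf_Ah>\hs$.
\end{theorem}

\section{Related work, and what is simplified}\label{sec:related}

\subsection{Comparing with the original proof}

The only earlier proof of \eqref{eq:original} known to us is Mildner's. It integrates $R_t$ on each shell, splitting the integral at a level that depends on the shell \cite[Sections 8.3 and 8.4]{Mildner}. It treats the complement of the sieve by decreasing rearrangements and a contraction theorem of its own \cite[Sections 9 and 12.1]{Mildner}. The normalising constant enters through an upper limit, and a further theorem absorbs the resulting errors into $c'$, uniformly over the shells \cite[Section 13.1]{Mildner}.

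Here no integral is taken over a shell, and the shells occur only in one union bound. The two parts of $\Theta$ are added before normalising, so there is one division by $Z_t$ and there are no rates to compare. The parameter $c'$ is needed only to translate \eqref{eq:main} into \eqref{eq:original}.

We keep two things from \cite{Mildner}. One is the reading of \eqref{H1} and \eqref{H3} as weak type bounds, to be integrated by the layer cake formula. The other is the lower bound on $Z_t$: Lemma~\ref{lem:denominator} is a shortened form of the argument for \cite[Lemma 10.12 and Theorem 10.15]{Mildner}. No result of that paper is assumed.

\subsection{Comparing with methods in Bayesian nonparametrics}

Integrating an exponentiated loss with a deterministic offset against the prior is a familiar device in information--theoretic and PAC--Bayesian bounds. See Zhang \cite[Section 2]{Zhang}, who also presents this approach as an alternative to peeling. There the offset is a log--Laplace transform and the integral is bounded in expectation. Ours is read off from \eqref{H3}, and on the sieve the bound holds pathwise. Exponential moments of the loss under the posterior also appear in Zhang and Gao \cite{ZG}, who deduce them from posterior tail bounds. We argue in the opposite direction.

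The other tools are classical. Bounding the normalising constant by Jensen's inequality is as in Ghosal, Ghosh and van der Vaart \cite[Lemma 8.1]{GGV}. Discarding a set of exponentially small prior mass by a first moment bound, and using Fatou's lemma for consistency, belong to the theory of Schwartz \cite{Schwartz} and Barron, Schervish and Wasserman \cite{BSW}. Lemma~\ref{lem:kolmogorov} is a case of Kolmogorov's inequality for weak $L^r$; see \cite[Section 1.1]{Grafakos}.

\section{Main idea of the proof}\label{sec:ideas}

Hypothesis \eqref{H3} allows $\Delta_t$ to underestimate the excess risk $h-\hs$ by a fraction $c_1$. The remaining fraction $1-c_1$ can be spent on a weight. Off the sieve, \eqref{H2} leaves room for a weight of at most $e^{\delta s_t}$, provided $\delta$ is small. We therefore fix
\begin{equation}\label{eq:delta}
0<\delta<\min\{M_0-\hs,\ \gamma/q-\kappa-\hs\},\qquad J:=(h-\hs)\wedge\delta,
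\end{equation}
and define
\begin{equation}\label{eq:W}
W_t:=e^{s_t(\hs+(1-c_1)J)}R_t\quad\text{on }\{J\ge\epsilon_t\},\qquad W_t:=0\quad\text{elsewhere}.
\end{equation}
The threshold $u\ge c_1j\epsilon_t$ in \eqref{H3} varies with the shell, but the weight makes \eqref{H3} applicable to $\{W_t>\lambda\}$ for every $\lambda\ge1$, on all shells at once. This will give $\int W_t\dd\Pi_0=\mathcal O(1)$. Since
\[
\int_{\{J\ge\epsilon_t\}}e^{(1-c_1)s_tJ}\dd\Pi_t=\frac{\int W_t\dd\Pi_0}{e^{s_t\hs}Z_t},
\]
the theorem is then Markov's inequality under the posterior.

\section{The weighted numerator}\label{sec:numerator}

\begin{lemma}\label{lem:kolmogorov}
Let $r\in(1,\infty]$ have conjugate $r'$. If $f\ge0$ is measurable and $K:=\|f\|_{r,\infty}<\infty$, then $\int_Bf\dd\Pi_0\le r'K\,\Pi_0(B)^{1/r'}$ for every $B\in\mathcal T$.
\end{lemma}

\begin{proof}
This is clear if $r=\infty$ or $K\Pi_0(B)=0$. Otherwise, with $\ell:=K\Pi_0(B)^{-1/r}$,
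\[
\int_Bf\dd\Pi_0=\int_0^\infty\Pi_0(B\cap\{f>\lambda\})\dd\lambda
\le\ell\,\Pi_0(B)+\int_\ell^\infty(K/\lambda)^r\dd\lambda=r'K\,\Pi_0(B)^{1/r'}.\qedhere
\]
\end{proof}

By Tonelli's theorem and \eqref{H1}, it follows that $\E Z_t\le q\|\E R_t\|_{p,\infty}<\infty$ for all large $t$. For these $t$ we have $Z_t<\infty$ a.s.

The next proposition does not require $\epsilon_t\to0$.

\begin{proposition}\label{prop:weighted}
If $s_t\epsilon_t\to\infty$ and \eqref{H3} holds, then $\int W_t\dd\Pi_0\le q_1+1$ eventually a.s.
\end{proposition}

\begin{proof}
\emph{On the sieve.} Let $\lambda\ge1$. A point at which $W_t>\lambda$ has $(h\wedge M_0)-\hs\ge J\ge\epsilon_t$, so it lies in some shell $S_t^{(j)}$. Taking logarithms in \eqref{eq:W} gives, at that point,
\[
(h\wedge M_0)-\Delta_t>(h\wedge M_0)-\hs-(1-c_1)J+\frac{\log\lambda}{s_t}\ge c_1j\epsilon_t+\frac{\log\lambda}{s_t},
\]
because $(h\wedge M_0)-\hs$ is at least both $J$ and $j\epsilon_t$. Apply \eqref{H3} with $u$ equal to the last expression, and take the union over $j$. Eventually a.s., for all $\lambda\ge1$,
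\[
\Pi_0(G_t\cap\{W_t>\lambda\})\le\lambda^{-p_1}\,\alpha_1\sum_{j\ge1}e^{-p_1c_1js_t\epsilon_t}\le\lambda^{-p_1},
\]
since $s_t\epsilon_t\to\infty$. (If $p_1=\infty$, the left side is $0$.) For $\lambda<1$ the bound $\lambda^{-p_1}$ is trivial. Thus $\|W_t\mathbf 1_{G_t}\|_{p_1,\infty}\le1$, and Lemma~\ref{lem:kolmogorov} gives $\int_{G_t}W_t\dd\Pi_0\le q_1$.

\emph{Off the sieve.} We have $W_t\le e^{s_t(\hs+\delta)}R_t$. By Tonelli's theorem, Lemma~\ref{lem:kolmogorov}, \eqref{H1} and \eqref{H2}, for large $t$,
\[
\E\int_{G_t^c}W_t\dd\Pi_0\le e^{s_t(\hs+\delta)}\,q\,\|\E R_t\|_{p,\infty}\,\Pi_0(G_t^c)^{1/q}
\le e^{s_t(\hs+\delta+\kappa-\gamma/q+o(1))}.
\]
This is summable by \eqref{eq:delta} and \eqref{eq:summable}. Hence $\int_{G_t^c}W_t\dd\Pi_0\to0$ a.s.
\end{proof}

\section{The denominator estimate}\label{sec:denominator}

\begin{lemma}\label{lem:denominator}
Under \eqref{H4}, $Z_t\ge\frac12e^{-s_t(\hs+\LL\epsilon_t)}$ eventually a.s., where $\LL=2a+a'+b+\bar b$.
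\end{lemma}

\begin{proof}
Let $t$ be large and let $v$ belong to the set in \eqref{eq:H4a}. The function $(g_t)_\star$ is nondecreasing and at least $\hs-\bar b\epsilon_t$, so
\[
\hs+a\epsilon_t\ge(g_t)_{\star\star}(v)\ge\tfrac12(\hs-\bar b\epsilon_t)+\tfrac12(g_t)_\star(v/2).
\]
Thus $(g_t)_\star(v/2)\le\hs+(2a+\bar b)\epsilon_t$. As distribution functions are right continuous, this says that $\Pi_0(E_t)\ge v/2$. Taking the supremum over $v$ gives $\Pi_0(E_t)\ge\frac12e^{-bs_t\epsilon_t}$.

The average in \eqref{eq:H4b} is a.s.\ well defined, because $g_t$ is essentially bounded on $E_t$ and the negative part of $\Delta_t$ is at most $R_t/s_t$. By the Borel--Cantelli lemma and the definition of $E_t$, eventually a.s.\ $\fint_{E_t}\Delta_t\dd\Pi_0\le\hs+(2a+\bar b+a')\epsilon_t$. Jensen's inequality now gives
\[
Z_t\ge\Pi_0(E_t)\exp\Bigl(-s_t\fint_{E_t}\Delta_t\dd\Pi_0\Bigr)\ge\tfrac12e^{-s_t(\hs+\LL\epsilon_t)}.\qedhere
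\]
\end{proof}

\section{Analysis of the contraction}\label{sec:contraction}

\subsection{Proof of Theorem~\ref*{thm:rates} completed}

Let $1\le M\le\delta/\epsilon_t$. On $\{h\ge\hs+M\epsilon_t\}$ we have $J\ge M\epsilon_t\ge\epsilon_t$, and hence $R_t\le e^{-s_t(\hs+(1-c_1)M\epsilon_t)}W_t$. By Proposition~\ref{prop:weighted}, eventually a.s.\ and for all such $M$,
\begin{equation}\label{eq:master}
\int_{\{h\ge\hs+M\epsilon_t\}}R_t\dd\Pi_0\le(q_1+1)\,e^{-s_t(\hs+(1-c_1)M\epsilon_t)}.
\end{equation}
As $\epsilon_t\to0$, every fixed $M\ge1$ is eventually in this range. Dividing by $Z_t$ and using Lemma~\ref{lem:denominator} proves \eqref{eq:main}.

If $M\ge\lfloor\LL/(c'-c_1)\rfloor+1$, then $\LL<(c'-c_1)\lfloor M\rfloor$. Therefore $(1-c_1)M-\LL>(1-c')\lfloor M\rfloor>0$, and \eqref{eq:original} follows.\qed

\subsection{Proof of Theorem~\ref*{thm:endpoint}}

By \eqref{H5} and the Borel--Cantelli lemma, eventually a.s.
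\[
Z_t\ge e^{-s_t(\hs+a\epsilon_t)}\,\Pi_0(\Delta_t<\hs+a\epsilon_t)\ge\alpha_2e^{-s_t(\hs+(1+p_2)a\epsilon_t)}.
\]
Use this in place of Lemma~\ref{lem:denominator} in the preceding proof.\qed

\subsection{Proof of Theorem~\ref*{thm:consistency}}

Choose $\epsilon\in(0,\delta]$ with $h\ge\hs+\epsilon$ a.e.\ on $A$, and put $y:=\hs+(1-c_1)\epsilon$. Since $\lambda_t\le\epsilon$ eventually a.s., \eqref{eq:cons} implies \eqref{H3} for the constant sequence $\epsilon_t\equiv\epsilon$. Also $s_t\to\infty$ by \eqref{eq:summable}. So \eqref{eq:master} applies with $M=1$, and gives $e^{s_ty}\int_AR_t\dd\Pi_0\le q_1+1$ eventually a.s.

By Fubini's theorem, almost surely $\limsup_t\Delta_t\le h$ holds $\Pi_0$--a.e. Then $e^{s_ty}R_t\to\infty$ a.e.\ on $\{h<y\}$, a set of positive prior mass because $y>\hs$. Fatou's lemma gives $e^{s_ty}Z_t\to\infty$, and so $\Pi_t(A)\to0$ a.s.\qed

\appendix
\section{An example attaining the exponent}\label{app:sharp}

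This appendix is not needed for the proofs above.

\begin{proposition}
Let $c_1\in(0,1)$, $a',b>0$ and $M\in\N$. There is a model with $s_t=t$ and $\epsilon_t=t^{-1/2}$ that satisfies \eqref{H1}--\eqref{H4} with these constants and $a=\bar b=0$, so that $\LL=a'+b$, and for which
\[
\frac{\Pi_t(h\ge\hs+M\epsilon_t)}{\Pi_t(h<\hs+M\epsilon_t)}=\frac{1+o(1)}{t}\exp\bigl(-s_t\epsilon_t[(1-c_1)M-\LL]\bigr).
\]
Thus the exponent in \eqref{eq:main} is exact in this model if $M>\LL/(1-c_1)$, while $\Pi_t(h<\hs+M\epsilon_t)\to0$ if $M<\LL/(1-c_1)$.
\end{proposition}

\begin{proof}
Take $\Theta=G_t=[0,1]$ with Lebesgue measure, $M_0=2$ and $v_t:=e^{-b\sqrt t}$. For $t$ so large that $v_t<\epsilon_t$ and $M\epsilon_t<1$, use the deterministic loss difference
\[
\Delta_t(x):=\begin{cases}
a'\epsilon_t,&0\le x\le v_t,\\
x+\LL\epsilon_t,&v_t<x<M\epsilon_t,\\
x-c_1M\epsilon_t,&M\epsilon_t\le x\le1,
\end{cases}
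\]
and put $\Delta_t:=0$ for the finitely many other $t$. Then $\Delta_t(x)\to h(x):=x$ and $\hs=0$. Since $R_t\le1$, \eqref{H1} and \eqref{H2} hold with $p=\infty$, $\kappa=0$ and any $\gamma>0$. On $S_t^{(j)}$, the difference $h-\Delta_t$ is negative if $j<M$, and equals $c_1M\epsilon_t\le c_1j\epsilon_t$ if $j\ge M$. So \eqref{H3} holds with $p_1=\infty$. Finally \eqref{H4} holds with $g_t=\mathbf 1_{(v_t,1]}$, for which $E_t=[0,v_t]$ and the supremum in \eqref{eq:H4a} is $v_t$.

The integrals of $R_t$ over the three intervals are, in order,
\[
e^{-\LL\sqrt t},\qquad\mathcal O\bigl(t^{-1}e^{-\LL\sqrt t}\bigr),\qquad(1+o(1))\,t^{-1}e^{-(1-c_1)M\sqrt t}.
\]
The required ratio is the third divided by the sum of the first two.
\end{proof}

\end{document}
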